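\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cYo}{\mathcal{Y}_{\mathrm{odd}}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\bf On the Price of Dropping the Rank Condition in Dual LMIs with Static O'Shea-Zames-Falb Multipliers:\\ A Quadratic Law for Stationary Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
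This study concerns a stable linear plant, with feedthrough of norm less than one, in feedback with $m$ copies of one nonlinearity with slopes in $[0,1]$. Gyotoku et al.\ showed that a rank-one solution of the dual of the static O'Shea-Zames-Falb linear matrix inequality (LMI) yields a nonlinearity in this class that creates a nonzero equilibrium. We determine how far this extends to solutions of higher rank that are stationary, a linear condition that every rank-one solution satisfies. Any stationary solution yields a nonzero equilibrium once the slope interval is widened about its midpoint by a factor $O(m^2)$, and no widening is needed for $m\le2$. Our main result is that the order $m^2$ is optimal. For every large $m$ we construct an eighth-order plant that has a stationary dual solution of rank two and is absolutely stable for an interval $\Omega(m^2)$ times wider. For every fixed $\varepsilon\in(0,1)$, it is also NP-hard to distinguish plants with a rank-one dual solution from plants that are absolutely stable for an interval $m^{2-\varepsilon}$ times wider. The results hold for odd nonlinearities as well.
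\end{abstract}

\section{Introduction}

Recurrent neural networks, and control loops that contain neural networks, can be written as a linear plant in feedback with many copies of one activation function. The usual certificates of absolute stability for such systems are LMIs built from O'Shea-Zames-Falb (OZF) multipliers \cite{OShea,ZF,WB,FS} within the theory of integral quadratic constraints \cite{MR}. They are sufficient conditions, so it is natural to ask what their failure reveals.

Gyotoku, Yuno, Ebihara, Magron, Peaucelle and Tarbouriech \cite{G1} gave an answer for static multipliers and slopes in $[0,1]$. If the dual LMI has a solution of rank one, then its factor determines a nonlinearity in the class and a nonzero equilibrium. A discrete-time version appears in \cite{G2}, and rank conditions for the fixed ReLU nonlinearity are studied in \cite{Mag}. The theorems of \cite{G1} draw no conclusion from a solution of rank two or more.

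In this paper we find the cost of removing the rank condition. A rank-one solution $H$ automatically satisfies the linear equation $[A\ B]H=0$, where $A$ and $B$ are the state and input matrices of the plant. We call any solution of this equation \emph{stationary}. We ask by what factor $\kappa$ the interval $[0,1]$ must be widened about its midpoint before a stationary solution disproves absolute stability. Under the assumptions of \cite{G1} ($A$ Hurwitz, $\|D\|<1$) and with $m$ channels, we prove the following.
\begin{enumerate}
\item[1)] The factor $1$ suffices exactly when $m\le2$, and the factor $m(m+1)/\pi$ suffices for all $m\ge2$ (Theorem~\ref{th:upper} and Example~\ref{ex:three}).
\item[2)] For $m\ge3\cdot10^6$, the factor $m^2/(4\cdot10^6)$ does not suffice, even for rank two and plants of order eight (Theorem~\ref{th:lower}).
\item[3)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test can replace the dual LMI and achieve the factor $m^{2-\varepsilon}$ (Theorem~\ref{th:hard}).
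\end{enumerate}
Thus the optimal factor is $\Theta(m^2)$. The constants in 2) are not optimized. Two small examples show that no finite factor exists if only the upper slope bound is raised, or if stationarity is dropped.

The upper bound is a short application of the hyperplane rounding of Goemans and Williamson \cite{GW}. The main work is the lower bound. It must use the fact that the nonlinearity is repeated, since a factor $O(m)$ suffices for independent nonlinearities (Remark~\ref{rem:indep}). We obtain one factor $m$ from the maximum principle for a monotone difference scheme of the type studied by Crandall and Lions \cite{CL}, and a second from the cyclic symmetry of that scheme.

The closest work on the exactness of OZF tests is in discrete time. Kharitenko and Scherer \cite{KS} showed that the dynamic OZF test is exact for a lifted loop with vector-valued gradient nonlinearities. We borrow the link between dual solutions and gradient maps from that work. Kharitenko \cite{K} showed that the test is not necessary for the original loop, using a single-channel plant for which it stops at a slope of about $1.84$ while stability holds at slope $2$. Neither paper gives a dependence on the number of channels. Factors linear in the dimension are familiar from Rump's theory of the sign-real spectral radius \cite{Rump}. For the structured singular value, sublinear approximation is NP-hard \cite{Toker}, and for general real structures so is approximation within any factor \cite{Fu}. Those results concern linear gains. To our knowledge, neither the quadratic law nor the matching hardness threshold for a repeated nonlinearity has been established before.

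Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the all-ones vector, and $\He\{M\}=M+M^T$. The sets of symmetric and positive semidefinite $n\times n$ matrices are $\mathbb S^n$ and $\mathbb S^n_+$. The imaginary unit is $\ii$. We write $\phi\in\mathrm{slope}[\mu,\nu]$ if $\phi:\R\to\R$ vanishes at $0$ and all its difference quotients lie in $[\mu,\nu]$. The map $\mathrm{diag}_m(\phi)$ applies $\phi$ to each of $m$ coordinates.

\section{Dual LMIs and Their Stationary Solutions}

\subsection{Dual LMIs for Static OZF Multipliers}

The feedback system $\Sigma$ is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad w=\Phi(z),
\end{equation}
with $x\in\R^n$ and $z,w\in\R^m$. We call the plant \emph{admissible} if $A$ is Hurwitz and $\|D\|<1$. Its static gain is $G_0:=D-CA^{-1}B$. For $\kappa\ge1$ let
\[
\bP^m(\kappa):=\Big\{\mathrm{diag}_m(\phi):\ \phi\in\mathrm{slope}\big[\tfrac{1-\kappa}2,\tfrac{1+\kappa}2\big]\Big\}.
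\]
Equivalently, $\delta(z):=2\phi(z)-z$ is $\kappa$-Lipschitz and vanishes at $0$. The class treated in the theorems of \cite{G1} is $\bP^m(1)$.

The system is \emph{absolutely stable} for a class if, for each member, it is well-posed and its origin is globally asymptotically stable. A point $x$ is an \emph{equilibrium} for $\Phi$ if $Ax+Bw=0$ and $w=\Phi(Cx+Dw)$ for some $w$. A nonzero equilibrium excludes absolute stability, whether or not the loop is well-posed.

Define the convex cones
\begin{align*}
\cY&:=\{Y\in\R^{m\times m}:\ \exists f,g\in\R^m_+,\ Y_{ii}=g_i+f_i,\ Y_{ij}\le g_i+f_j\ \ \forall i,j\},\\
\cYo&:=\{Y\in\R^{m\times m}:\ \exists f,g\in\R^m_+,\ Y_{ii}=g_i+f_i,\ |Y_{ij}|\le g_i+f_j\ \ \forall i,j\}.
\end{align*}
With their slack matrices eliminated, the two dual LMIs of \cite{G1} read as follows.

\medskip\noindent\textbf{Dual LMI.} Find a nonzero $H=\begin{bmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{bmatrix}\in\mathbb S^{n+m}_+$ such that
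\begin{equation}\label{eq:dual}
\He\{AH_{11}+BH_{12}^T\}=0,\qquad
Y:=\begin{bmatrix}0&I_m\end{bmatrix}H\begin{bmatrix}C^T\\D^T-I_m\end{bmatrix}\in\cY .
\end{equation}
\textbf{Odd dual LMI.} The same problem with $\cYo$ in place of $\cY$.

\medskip
They belong to doubly hyperdominant and doubly dominant multipliers, respectively. Since $\cYo\subset\cY$, a solution of the odd dual LMI solves both.

\begin{Proposition}[{\cite[Theorems 1 and 2]{G1}}]\label{pr:source}
Let the plant be admissible. If the dual LMI has a solution $H=\begin{bmatrix}x\\w\end{bmatrix}\begin{bmatrix}x\\w\end{bmatrix}^T$ of rank one, then $x\ne0$, $Ax+Bw=0$, and $w=\Phi(Cx+Dw)$ for some $\Phi\in\bP^m(1)$. For the odd dual LMI, $\Phi$ can be chosen odd.
\end{Proposition}

\begin{Definition}
A solution $H$ of either dual LMI is \emph{stationary} if $[A\ B]H=0$.
\end{Definition}

Stationarity implies the first constraint in \eqref{eq:dual}, and the search for a stationary solution is again an LMI problem. By Proposition~\ref{pr:source}, every rank-one solution is stationary.

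We will use factorizations
\begin{equation}\label{eq:factor}
H=\begin{bmatrix}X\\W\end{bmatrix}\begin{bmatrix}X\\W\end{bmatrix}^T,\qquad X\in\R^{n\times r},\quad W\in\R^{m\times r},\quad Z:=CX+DW .
\end{equation}
Then $Y=W(Z-W)^T$, and stationarity means $AX+BW=0$. We denote the rows of $Z$ and $W$ by $z_i$ and $w_i$.

\subsection{Dual Solutions Generated by Gradient Maps}

The next lemma is the standard link between OZF inequalities and gradient maps; compare \cite{KS}. Points and gradients in $\R^r$ are written as rows.

\begin{Lemma}\label{le:grad}
Let $F:\R^r\to\R$ have a $1$-Lipschitz gradient, with $F(0)=0$ and $\nabla F(0)=0$. If $2w_i-z_i=\nabla F(z_i)$ for all $i$, then $W(Z-W)^T\in\cY$. If $F$ is also even, then $W(Z-W)^T\in\cYo$.
\end{Lemma}

\begin{proof}
The function $\Theta(z):=\|z\|^2/4+F(z)/2$ is convex with a $1$-Lipschitz gradient, and $w_i=\nabla\Theta(z_i)$. For $w=\nabla\Theta(z)$ and $w'=\nabla\Theta(z')$, every such function satisfies
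\[
\Theta(z')\ge\Theta(z)+\langle w,z'-z\rangle+\tfrac12\|w'-w\|^2
\]
\cite[Theorem 2.1.5]{Nes}. Put $f(z):=\Theta(z)-\frac12\|w\|^2$ and $g(z):=\langle w,z\rangle-\Theta(z)-\frac12\|w\|^2$. The inequality becomes
\[
\langle w,z'-w'\rangle\le g(z)+f(z'),
\]
with equality for $z=z'$. Taking $z=0$ gives $f\ge0$, and taking $z'=0$ gives $g\ge0$. If $F$ is even, replacing $z'$ by $-z'$ negates the left side and preserves the right side.
\end{proof}

For $r=1$, Lemma~\ref{le:grad} gives the converse of Proposition~\ref{pr:source}. So a rank-one solution exists exactly when some member of $\bP^m(1)$ (some odd member, for the odd dual LMI) creates a nonzero equilibrium.

On well separated scales, the gradient can be prescribed independently.

\begin{Lemma}\label{le:scales}
There is an absolute integer constant $R>5$ with the following property. Let $\Lambda_1,\dots,\Lambda_q\in\mathbb S^r$ have norm at most $9/10$. Suppose that for each channel $i$ there is an index $j$ with
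\[
R^j\le\|z_i\|\le5R^j,\qquad 2w_i-z_i=z_i\Lambda_j .
\]
Then $W(Z-W)^T\in\cYo$.
\end{Lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,\log5]$, has support in some bounded interval $(-T,T)$, and satisfies $|\chi'|,|\chi''|\le1/30$. Take an integer $R>e^{2T}$ and put
\[
\chi_j(z):=\chi\big(\log(\|z\|/R^j)\big),\qquad F(z):=\tfrac12\sum_{j=1}^q\chi_j(z)\,z\Lambda_jz^T .
\]
The summands have disjoint supports, and $F$ is smooth, even, and zero near the origin. We have $\|\nabla\chi_j(z)\|\le1/(30\|z\|)$ and $\|\nabla^2\chi_j(z)\|\le2/(30\|z\|^2)$. Hence $\|\nabla^2F\|\le\frac9{10}(1+\frac2{30}+\frac1{30})<1$. Since $\nabla F(z)=z\Lambda_j$ for $R^j\le\|z\|\le5R^j$, Lemma~\ref{le:grad} applies.
\end{proof}

The constant $R$ is fixed from now on.

\section{Main Results on Extraction without the Rank Condition}

\subsection{Extraction of a Destabilizing Nonlinearity from Any Stationary Solution}

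\begin{Theorem}\label{th:upper}
Let the plant be admissible, and let $H$ be a stationary solution of the dual LMI, factored as in \eqref{eq:factor}. Put $N:=m(m+1)/2$.
\begin{enumerate}
\item Let $\kappa\ge1$ satisfy $\kappa>\cot(\pi/(2N))$. For $m\ge2$ one may take $\kappa=2N/\pi$. If $\gamma\in\R^r$ is a standard Gaussian column vector, then with probability at least
\[
1-\frac{2N}\pi\arctan\frac1\kappa>0
\]
the point $X\gamma$ is a nonzero equilibrium for a piecewise linear $\Phi\in\bP^m(\kappa)$.
\item If $m\le2$, the dual LMI has a solution of rank one.
\end{enumerate}
Both assertions hold for the odd dual LMI, with $N:=m^2$ and with $\Phi$ odd.
\end{Theorem}

\begin{proof}
\underline{Proof of (i).} If $X=0$, then $W\neq0$, and $\|D\|<1$ gives $\mathrm{trace}\,Y=\mathrm{trace}(W^T(D-I)W)<0$. This is impossible for $Y\in\cY$. So $X\gamma\ne0$ almost surely.

Consider the $N$ test vectors $a=e_i$ and $a=e_i-e_j$ $(i<j)$, together with $a=e_i+e_j$ $(i<j)$ in the odd case. The definitions of the cones give $a^TYa\ge0$ for each of them. Put $z:=a^TZ$ and $v:=a^T(2W-Z)$. Then $\|z\|^2-\|v\|^2=4a^TYa\ge0$.

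The event $|v\gamma|>\kappa|z\gamma|$ says that $(\kappa z+v)\gamma$ and $(\kappa z-v)\gamma$ have opposite signs. It is empty if one of the vectors $\kappa z\pm v$ vanishes. Otherwise its probability is $\vartheta/\pi$, where $\vartheta$ is the angle between them \cite{GW}. Now
\[
\cos\vartheta=\frac{\kappa^2\|z\|^2-\|v\|^2}{\|\kappa z+v\|\,\|\kappa z-v\|}
\ge\frac{\kappa^2\|z\|^2-\|v\|^2}{\kappa^2\|z\|^2+\|v\|^2}\ge\frac{\kappa^2-1}{\kappa^2+1},
\]
so $\vartheta\le2\arctan(1/\kappa)$. By the union bound, with the stated probability none of the $N$ events occurs.

In that case put $z^*:=Z\gamma$ and $w^*:=W\gamma$. The origin and the points $(z_i^*,2w_i^*-z_i^*)$ satisfy all pairwise $\kappa$-Lipschitz inequalities. In the odd case this remains true when their negatives are added. Interpolate these points linearly and extend by constants to obtain a $\kappa$-Lipschitz function $\delta$, which is odd in the odd case. Then $\phi(z):=(z+\delta(z))/2$ satisfies $\phi(z_i^*)=w_i^*$, and stationarity gives $AX\gamma+Bw^*=0$.

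\smallskip\noindent\underline{Proof of (ii).} Let $\mathcal K$ be $\cY$ or $\cYo$, and put $T:=(G_0-I)^T$. Stationarity means $X=-A^{-1}BW$. Hence stationary solutions correspond, with the same rank, to nonzero matrices $\Omega=WW^T\in\mathbb S^m_+$ with $\Omega T\in\mathcal K$. This settles $m=1$. Let $m=2$. If $T$ is singular, take $\Omega=ww^T$ with $w\ne0$ and $w^TT=0$. So assume that $T$ is invertible. We need three properties of $\mathcal K$.

First, $\mathcal K$ contains no line. Indeed, if $\pm Y\in\mathcal K$, then the diagonal of $Y$ vanishes. So $f=g=0$ for both signs, and $Y=0$.

Second, every nonzero $Y\in\mathcal K$ is a sum of rank-one elements of $\mathcal K$. The cone $\cY$ is generated by $\mathbf 1e_j^T$, $e_i\mathbf 1^T$, and $-e_ie_j^T$ $(i\ne j)$. For $\cYo$, write $Y_{ij}=S_{ij}(g_i+f_j)$ with $|S_{ij}|\le1=S_{ii}$. Then $Y=\sum_jf_jSe_je_j^T+\sum_ig_ie_ie_i^TS$, and each term lies in $\cYo$.

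Third, the rank-one elements of $\mathcal K$ form a connected set. Each $aa^T$ lies in $\mathcal K$, with $f_i=g_i=a_i^2/2$, and $\{aa^T:a\ne0\}$ is connected. The segment from a rank-one element $ab^T\in\mathcal K$ to $aa^T$ stays in $\mathcal K$ and has rank at most one. It avoids $0$ by the first property.

Suppose that no rank-one solution exists. Then the convex cone $\mathcal C:=\{\Omega\in\mathbb S^2:\Omega T\in\mathcal K\}$ contains some $\Omega_0\succ0$. Every nonzero $\Omega\in\mathcal C$ is positive definite, because the segment from $\Omega_0$ to $\Omega$ avoids $0$ and cannot meet a positive semidefinite matrix of rank one.

On the other hand, symmetry of the $2\times2$ matrix $YT^{-1}$ is a single linear equation $\mathcal L(Y)=0$, and $Y=\Omega_0T$ satisfies it. By the second property, $\mathcal L$ takes a nonnegative value and a nonpositive value on the rank-one elements of $\mathcal K$. By the third, it vanishes at one of them. So $\mathcal C$ contains a matrix of rank one, a contradiction.
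\end{proof}

\begin{Remark}\label{rem:indep}
If each channel may have its own nonlinearity, only the $m$ test vectors $e_i$ are needed. For $m\ge2$ the factor $2m/\pi$ then suffices, even with linear gains.
\end{Remark}

\subsection{Examples}

The first example shows that assertion (ii) fails for $m=3$, and that raising only the upper slope bound does not help.

\begin{Example}\label{ex:three}
Consider the admissible plant
\[
\dot x=-x-\tfrac4Rw_1,\qquad z_1=\tfrac4Rw_2,\qquad z_2=\tfrac4Rw_3,\qquad z_3=R^3x .
\]
Identify rows in $\R^2$ with complex numbers. Set $X=1$, $z_j=R^je^{\ii\pi(3-j)/3}$, and $w_j=\frac14e^{\ii\pi/3}z_j$. Then $Z=CX+DW$ and $AX+BW=0$. Since $|2w_j-z_j|=\frac{\sqrt3}2|z_j|$, we have $2w_j-z_j=z_j\Lambda_j$, where $\Lambda_j$ is $\frac{\sqrt3}2$ times a reflection. By Lemma~\ref{le:scales}, both dual LMIs have a stationary solution of rank two.

For $\phi\in\mathrm{slope}[-\mu,\nu]$ with $0\le\mu\le\nu$, the closed loop is $\dot x=-(1+64k_1k_2k_3)x$ with state-dependent gains $k_j\in[-\mu,\nu]$. It is absolutely stable if $64\mu\nu^2<1$. This covers $\bP^3(1.02)$, and also $\mathrm{slope}[0,\nu]$ for every $\nu$.

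The example extends to all $m>3$ by appending \emph{idle channels}, that is, zero rows and columns of $B$, $C$, $D$ and zero rows of $W$.
\end{Example}

The second example shows that stationarity cannot be dropped.

\begin{Example}
Given $\kappa\ge1$, take $0<\epsilon<1/\kappa$ and the admissible single-channel plant
\[
\dot x_1=x_2,\qquad\dot x_2=-(1+\epsilon)x_1-\epsilon x_2+2\epsilon w,\qquad z=x_1 .
\]
For $X=I_2$ and $W=[\frac12\ \frac12]$, the matrix $(AX+BW)X^T$ is skew-symmetric and $Y=0$. So both dual LMIs have a solution of rank two. The closed loop is $\ddot x_1+\epsilon\dot x_1+x_1-\epsilon\delta(x_1)=0$. The energy $\frac12x_2^2+\int_0^{x_1}(p-\epsilon\delta(p))\,dp$ and LaSalle's principle show that it is absolutely stable for $\bP^1(\kappa)$.
\end{Example}

\section{Main Results on the Limits of Extraction}

\subsection{Optimality of the Quadratic Factor}

\begin{Theorem}\label{th:lower}
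For every $m\ge3\cdot10^6$ there is an admissible plant of order $n=8$ with $m$ channels such that:
\begin{enumerate}
\item both dual LMIs have a stationary solution of rank two;
\item $\Sigma$ is absolutely stable for $\bP^m(\kappa)$ with $\kappa=m^2/(4\cdot10^6)$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th:hard}
Fix $\varepsilon\in(0,1)$. Given an admissible plant with rational coefficients and $m$ channels, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item both dual LMIs have a solution of rank one;
\item $\Sigma$ is absolutely stable for $\bP^m(m^{2-\varepsilon})$.
\end{enumerate}
\end{Theorem}

Let $\kappa_m$ be the infimum of the factors $\kappa\ge1$ for which a stationary dual solution excludes absolute stability for $\bP^m(\kappa)$, for every admissible plant with $m$ channels. Theorems~\ref{th:upper} and~\ref{th:lower} give
\[
\frac{m^2}{4\cdot10^6}\le\kappa_m\le\frac{m(m+1)}\pi\qquad(m\ge3\cdot10^6).
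\]
The same holds for the odd dual LMI and odd nonlinearities, with the upper bound $2m^2/\pi$. The lower bound applies to every extraction method, including one that looks for limit cycles or unbounded trajectories.

If $m^{2-\varepsilon}$ is replaced by $m^2$ in Theorem~\ref{th:hard}, one LMI problem separates the two cases. A stationary solution exists in case (i), and by Theorem~\ref{th:upper} none exists in case (ii).

\begin{Remark}
For $Y\in\cYo$, every doubly dominant matrix $M$ satisfies $\mathrm{trace}(MY)\ge0$. A stationary solution has $Y=WW^T(G_0-I)^T$. Hence, for the plant of Theorem~\ref{th:lower}, no such $M$ satisfies $\He\{(G_0-I)^TM\}\prec0$. This is the OZF inequality at frequency zero. So dynamic multipliers with a doubly dominant static gain also fail for this plant, even for $\kappa=1$.
\end{Remark}

Both theorems come from one construction. We first build a static map $\Gamma_h:\C\to\C$ from $2\ell$ copies of a function $h$. For every $1$-Lipschitz $h$, the value $\Gamma_h(\xi)$ has only a small component along $\xi$. Yet slopes of order $\ell^{-2}$ are enough to produce $\Gamma_h(\xi)=\pm\ii\xi$. We then place several such maps in a loop that stays stable however they rotate their arguments.

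\subsection{A Ring of Repeated Nonlinearities}

Let $\eta\in(0,1]$ be rational, put $K:=4000/\eta$, and let $\ell\ge8K$ be a multiple of $4$. Indices $k$ are taken modulo $\ell$. For a $1$-Lipschitz $h:\R\to\R$, which need not vanish at $0$, and for $u\in\R^\ell$, consider
\begin{equation}\label{eq:ring}
y_k=u_k+\ell^2\big(y_{k+1}-2y_k+y_{k-1}+h(y_{k+1}-y_{k-1})\big).
\end{equation}
This is a Lax--Friedrichs scheme for a Hamilton--Jacobi equation on a circle. The next lemma is its usual maximum-norm estimate; compare \cite{CL}.

\begin{Lemma}\label{le:max}
Equation \eqref{eq:ring} has a unique solution $y$. If $y'$ is the solution for another pair $(u',h')$ with $h'$ $1$-Lipschitz, then
\[
\|y-y'\|_\infty\le\|u-u'\|_\infty+\ell^2\sup|h-h'| .
\]
In particular, $|y_k-\ell^2h(0)|\le\|u\|_\infty$ for all $k$.
\end{Lemma}

\begin{proof}
Write \eqref{eq:ring} as
\[
(1+2\ell^2)y_k=u_k+\ell^2\big(y_{k+1}+y_{k-1}+h(y_{k+1}-y_{k-1})\big).
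\]
Since $|a+b|+|a-b|=2\max\{|a|,|b|\}$, the right side is $2\ell^2$-Lipschitz in $y$ for the maximum norm. The contraction principle gives existence and uniqueness, and subtracting the equations for $y$ and $y'$ gives the estimate. For $u=0$ the solution is the constant $\ell^2h(0)$.
\end{proof}

Let $\zeta:=e^{2\pi\ii/\ell}$. To keep the coefficients rational, choose $\omega_k\in\mathbb Q+\ii\mathbb Q$ with
\begin{equation}\label{eq:omega}
|\omega_k|\le1,\qquad|\omega_k-\zeta^k|\le1/\ell,\qquad\omega_{k+\ell/4}=\ii\omega_k,\qquad\omega_{-k}=\bar\omega_k .
\end{equation}
For instance, for $0\le k\le\ell/4$ take rationals $a_k\ge0$ with $0\le\cos(2\pi k/\ell)-a_k\le1/(2\ell)$. Put $\omega_k=a_k+\ii a_{\ell/4-k}$ and extend by the third relation. Note that $\sum_k\omega_k=0$.

For $\xi\in\C$, solve \eqref{eq:ring} with $u_k=\re(\xi\bar\omega_k)$ and define
\[
\Psi_h(\xi):=\frac2\ell\sum_k\omega_ky_k .
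\]

\begin{Lemma}\label{le:gamma}
There is a rational $\beta\ne0$, independent of $h$, such that
\[
\Gamma_h(\xi):=\frac1{2\beta}\Big(\Psi_h(\xi)-\overline{\Psi_h(\bar\xi)}\Big)
\]
has the following properties.
\begin{enumerate}
\item If $h$ is affine with slope $\lambda\in[-1,1]$, then $\Gamma_h(\xi)$ is $\ii\xi$ times a real number that depends only on $\lambda$. For $\lambda=\pm K/\ell^2$ we have $\Gamma_h(\xi)=\pm\ii\xi$.
\item For every $1$-Lipschitz $h$ and every $\xi\in\C$, we have $|\re(\bar\xi\,\Gamma_h(\xi))|\le\eta|\xi|^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Define $y^0$ and $\Psi^0_h$ like $y$ and $\Psi_h$, with $\zeta^k$ in place of $\omega_k$. Lemma~\ref{le:max} gives $|y_k-y_k^0|\le|\xi|/\ell$ and $|y^0_k-\ell^2h(0)|\le|\xi|$. Both sets of weights sum to zero, so
\begin{equation}\label{eq:round}
|\Psi_h(\xi)-\Psi^0_h(\xi)|
=\frac2\ell\Big|\sum_k\omega_k(y_k-y^0_k)+\sum_k(\omega_k-\zeta^k)\big(y_k^0-\ell^2h(0)\big)\Big|\le\frac4\ell|\xi| .
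\end{equation}

\noindent\underline{Proof of (i).} A constant added to $h$ adds a constant to $y$ and leaves $\Psi_h$ unchanged. So let $h(p)=\lambda p$, in which case $\Psi_h$ is real-linear. Replacing $\xi$ by $\ii\xi$ shifts $u$ and $y$ by $\ell/4$ places and multiplies $\Psi_h$ by $\ii$. Hence $\Psi_h(\xi)=\varrho(\lambda)\xi$ for some $\varrho(\lambda)\in\C$.

The reversed sequence $(y_{-k})$ solves \eqref{eq:ring} for the input $\bar\xi$ and the slope $-\lambda$. This gives $\varrho(-\lambda)=\overline{\varrho(\lambda)}$. We define
\[
\beta:=\im\varrho(K/\ell^2).
\]
It is rational, since it is computed from a nonsingular rational linear system. Provided $\beta\ne0$, we obtain $\Gamma_h(\xi)=\ii\xi\im\varrho(\lambda)/\beta$, which is assertion (i).

To bound $\beta$, take $\lambda=K/\ell^2$. Substituting a first harmonic into \eqref{eq:ring} gives
\[
\Psi_h^0(\xi)=\frac{\xi}{p_1+\ii p_2},\qquad p_1=1+4\ell^2\sin^2\frac\pi\ell,\qquad p_2=2K\sin\frac{2\pi}\ell .
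\]
Here $p_1\le1+4\pi^2$ and $8K/\ell\le p_2\le\pi/2$, so $p_1^2+p_2^2<1700$. By \eqref{eq:round},
\begin{equation}\label{eq:beta}
|\beta|\ge\frac{8K}{1700\,\ell}-\frac4\ell\ge\frac{14}{\eta\ell}.
\end{equation}

\noindent\underline{Proof of (ii).} By Lemma~\ref{le:max}, $\Psi_h^0$ is $2$-Lipschitz and vanishes at $0$. Because the same $h$ acts at every site, a cyclic shift of $u$ shifts $y^0$, and so $\Psi_h^0(\zeta\xi)=\zeta\Psi_h^0(\xi)$. Therefore $\mathcal E(\xi):=\re(\bar\xi\,\Psi_h^0(\xi))$ satisfies
\[
\mathcal E(\zeta\xi)=\mathcal E(\xi),\qquad|\mathcal E(\xi)-\mathcal E(\xi')|\le4|\xi|\,|\xi-\xi'|\quad\text{if }|\xi'|=|\xi| .
\]
Some point $\xi'=\zeta^k\bar\xi$ lies within $\pi|\xi|/\ell$ of $\xi$. It follows that
\[
\Big|\re\Big(\bar\xi\,\big(\Psi^0_h(\xi)-\overline{\Psi^0_h(\bar\xi)}\big)\Big)\Big|=|\mathcal E(\xi)-\mathcal E(\bar\xi)|\le\frac{4\pi}\ell|\xi|^2 .
\]
Now \eqref{eq:round} and \eqref{eq:beta} give
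\[
|\re(\bar\xi\,\Gamma_h(\xi))|\le\frac{4\pi+8}{2|\beta|\ell}|\xi|^2\le\eta|\xi|^2.\qedhere
\]
\end{proof}

\subsection{Concrete Construction of the Plant}

The data are vectors $b_j,c_j\in\R^d$ $(j=1,\dots,q)$ of norm at most one, a rational $\alpha\in(0,1]$, and a ring length $\ell$. We set
\begin{equation}\label{eq:par}
\eta:=\frac\alpha4,\qquad K:=\frac{16000}\alpha,\qquad\tau:=\frac{\alpha^3}{2\cdot10^6q^4},\qquad\kappa:=\frac{\ell^2}{2K},
\end{equation}
where $\ell\ge8K$ is a multiple of $4$, as before.

The state $x$ consists of $s\in\R^d$ and $\xi_1,\dots,\xi_q\in\C$, so $n=d+2q$. There are $m=2q\ell$ channels, labelled $(j,\pm,k)$. We call the variables with index $j$ the $j$-th \emph{module}. Write $v:=2w-z$, $\xi_j^+:=\xi_j$, and $\xi_j^-:=\bar\xi_j$. The plant is defined by the real-linear equations
\begin{align}
y^{j\pm}_k&=\re(\xi_j^\pm\bar\omega_k)+\ell^2\Big(y^{j\pm}_{k+1}-2y^{j\pm}_k+y^{j\pm}_{k-1}+\frac{v^{j\pm}_k}{\kappa R^j}\Big),\label{eq:p1}\\
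z^{j\pm}_k&=R^j\big(3s_1+y^{j\pm}_{k+1}-y^{j\pm}_{k-1}\big),\label{eq:p2}\\
\tau\dot\xi_j&=-\xi_j+\frac1{\beta\ell}\sum_k\big(\omega_ky_k^{j+}-\bar\omega_ky_k^{j-}\big)+c_j^Ts,\label{eq:p3}\\
\dot s&=-s+2\sum_{j=1}^qb_j\im\xi_j .\label{eq:p4}
\end{align}

We first bring them to the form \eqref{eq:sys}. Equation \eqref{eq:p1} determines $y$ from $(x,v)$, since its coefficient matrix is positive definite. Eliminating $y$ gives $\dot x=A_0x+B_0v$ and $z=C_0x+D_0v$. The matrix $D_0$ is block diagonal with circulant blocks, whose eigenvalues have modulus
\[
\frac{\ell^2}\kappa\cdot\frac{2|\sin\vartheta|}{1+4\ell^2\sin^2(\vartheta/2)}\le\frac\ell\kappa\le\frac14,\qquad\vartheta\in\frac{2\pi}\ell\mathbb Z .
\]
Hence $\|D_0\|\le1/4$. Substituting $v=2w-z$ yields \eqref{eq:sys} with $D=2(I+D_0)^{-1}D_0$, so $\|D\|\le2/3$.

Now close the loop with $\Phi\in\bP^m(\kappa)$, so that $v=\delta(z)$ entrywise. For both signs, \eqref{eq:p1} and \eqref{eq:p2} reduce to \eqref{eq:ring} with the same $1$-Lipschitz function
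\begin{equation}\label{eq:hj}
h_j(p):=\frac{\delta\big(R^j(3s_1+p)\big)}{\kappa R^j}.
\end{equation}
Changing $s_1$ to $s_1'$ changes $h_j$ by at most $3|s_1-s_1'|$, uniformly in $p$. By Lemma~\ref{le:max}, the loop is therefore well-posed and its vector field is globally Lipschitz. Equation \eqref{eq:p3} becomes
\begin{equation}\label{eq:cl}
\tau\dot\xi_j=-\xi_j+\Gamma_{h_j}(\xi_j)+c_j^Ts .
\end{equation}

\begin{Proposition}\label{pr:plant}
The plant \eqref{eq:p1}--\eqref{eq:p4} has the following properties.
\begin{enumerate}
\item Suppose that
\begin{equation}\label{eq:cond}
\sum_{j=1}^q|b_j^Ts|\,|c_j^Ts|\le(1-\alpha)\|s\|^2\qquad\forall s\in\R^d .
\end{equation}
Then $\Sigma$ is absolutely stable for $\bP^m(\kappa)$, and $A$ is Hurwitz.
\item Suppose that $S\in\R^{d\times r}$ has a first row of norm one, that $\|c_j^TS\|\le1$ for all $j$, and that
\begin{equation}\label{eq:fix}
S=\sum_{j=1}^qb_jc_j^TS\Lambda_j
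\end{equation}
for some symmetric orthogonal matrices $\Lambda_j\in\mathbb S^r$. Then both dual LMIs have a stationary solution $H$ with $\mathrm{rank}\,S\le\mathrm{rank}\,H\le r$.
\item If $\sum_jb_jc_j^T=0$, then $A$ is Hurwitz.
\end{enumerate}
\end{Proposition}

\begin{proof}
\underline{Proof of (i).} By \eqref{eq:cl} and Lemma~\ref{le:gamma}(ii), every solution satisfies
\begin{equation}\label{eq:energy}
\frac\tau2\frac d{dt}|\xi_j|^2\le-(1-\eta)|\xi_j|^2+|c_j^Ts|\,|\re\xi_j| .
\end{equation}
Put $\sigma:=\alpha/(12q)$ and
\[
P_j:=|b_j^Ts|+\sigma\|s\|,\qquad U_j:=|c_j^Ts|+\sigma\|s\|,\qquad\rho_j:=P_j/U_j\le2/\sigma,
\]
with $\rho_j:=0$ when $s=0$. Define
\[
V_1:=\frac12\|s\|^2+\tau\sum_j\rho_j|\xi_j|^2,\qquad V_2:=\frac1{32}\max_j|\xi_j|^2,\qquad V:=\max\{V_1,V_2\}.
\]
Since $64\tau q/\sigma\le1/2$, we have
\begin{equation}\label{eq:sandwich}
\tfrac12\|s\|^2\le V_1\le\tfrac12\|s\|^2+\tfrac12V_2 .
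\end{equation}
So $V$ lies between two positive multiples of $\|x\|^2$. Also, $V=V_2$ near every nonzero state with $s=0$, so $V$ is locally Lipschitz away from the origin. Along a nonzero solution, for almost every time, $\dot V$ equals the derivative of any of the functions $V_1$, $|\xi_j|^2/32$ that attains the maximum. We show that $\dot V\le-\alpha V/4$ in both cases.

Suppose that $V=|\xi_j|^2/32$. Then $\|s\|\le|\xi_j|/4$ by \eqref{eq:sandwich}. As $\eta\le1/4$, inequality \eqref{eq:energy} gives $\dot V\le-V/\tau\le-\alpha V/4$.

Suppose that $V=V_1$. Then \eqref{eq:sandwich} gives $V_2\le V_1\le\|s\|^2$. Hence $|\xi_j|^2\le32\|s\|^2$ and $\|\dot s\|\le13q\|s\|$. Since $|\dot P_j|,|\dot U_j|\le2\|\dot s\|$, we get
\[
|\dot\rho_j|\le\frac{|\dot P_j|+\rho_j|\dot U_j|}{U_j}\le\frac{78q}{\sigma^2}.
\]
From \eqref{eq:p4}, \eqref{eq:energy}, and $P_j=\rho_jU_j$,
\[
\dot V_1\le-\|s\|^2+\sum_j2\rho_j\Big(U_j|\im\xi_j|+U_j|\re\xi_j|-(1-\eta)|\xi_j|^2\Big)+\tau\sum_j|\dot\rho_j|\,|\xi_j|^2 .
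\]
In the first sum, maximize over $|\re\xi_j|$ and $|\im\xi_j|$ and use \eqref{eq:cond}. This bounds it by
\[
\frac1{1-\eta}\sum_jP_jU_j\le\frac{1-\alpha+3q\sigma}{1-\eta}\|s\|^2=\frac{1-3\alpha/4}{1-\alpha/4}\|s\|^2\le\Big(1-\frac\alpha2\Big)\|s\|^2 .
\]
The last term is at most
\[
\frac{78\cdot32\,\tau q^2}{\sigma^2}\|s\|^2=\frac{359424\,\tau q^4}{\alpha^2}\|s\|^2\le\frac\alpha4\|s\|^2 .
\]
Thus $\dot V\le-\alpha\|s\|^2/4\le-\alpha V/4$. The origin is globally exponentially stable for every $\Phi\in\bP^m(\kappa)$. The choice $\Phi=0$ shows that $A$ is Hurwitz.

\smallskip\noindent\underline{Proof of (ii).} Let each scalar variable in \eqref{eq:p1}--\eqref{eq:p4} be a row of length $r$. A solution of these linear equations with zero time derivatives gives matrices with $AX+BW=0$ and $Z=CX+DW$. We construct one with $s=S$.

For the $j$-th module, choose an orthonormal basis of eigenvectors of $\Lambda_j$. Let $e$ be one of them, with eigenvalue $\theta\in\{1,-1\}$. We define the components along $e$ of the variables of this module as the scalar solution of \eqref{eq:p1} and \eqref{eq:p2} with
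\[
s=Se,\qquad\xi_j=\tfrac12(1+\ii\theta)\,c_j^TSe,\qquad v=\tfrac\theta2z .
\]
Here $h_j$ in \eqref{eq:hj} is affine with slope $\theta/(2\kappa)=\theta K/\ell^2$. By Lemma~\ref{le:gamma}(i), the right side of \eqref{eq:cl} is $-(1-\ii\theta)\xi_j+c_j^TSe=0$. Moreover $2\im\xi_j=\theta c_j^TSe$, and Lemma~\ref{le:max} gives
\[
|y^{j\pm}_{k+1}-y^{j\pm}_{k-1}|\le2|\xi_j|=\sqrt2\,|c_j^TSe| .
\]

Assembling the components, we obtain rows that satisfy \eqref{eq:p1}--\eqref{eq:p3} with $\dot\xi_j=0$, and
\[
2\im\xi_j=c_j^TS\Lambda_j,\qquad v_k^{j\pm}=\tfrac12z_k^{j\pm}\Lambda_j,\qquad\|y^{j\pm}_{k+1}-y^{j\pm}_{k-1}\|\le\sqrt2 .
\]
The first relation and \eqref{eq:fix} make the right side of \eqref{eq:p4} vanish. The third relation, \eqref{eq:p2}, and $\|s_1\|=1$ give $R^j\le\|z_k^{j\pm}\|\le5R^j$. By the second relation and Lemma~\ref{le:scales}, $W(Z-W)^T\in\cYo$. Finally, the factor in \eqref{eq:factor} has $r$ columns and contains the rows of $S$.

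\smallskip\noindent\underline{Proof of (iii).} For $\Phi=0$, every $h_j$ is affine with slope $-1/\kappa$. By Lemma~\ref{le:gamma}(i), there is a real number $a$, common to all modules, with $\tau\dot\xi_j=(-1+\ii a)\xi_j+c_j^Ts$. The vector $\Xi:=\sum_jb_j\xi_j$ then satisfies $\tau\dot\Xi=(-1+\ii a)\Xi$, and $\dot s=-s+2\im\Xi$. Therefore $\Xi$, then $s$, and then every $\xi_j$ tend to zero.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $d=2$ and $q=3$, so that $n=8$. With $J$ the rotation by $\pi/2$, let
\[
c_j:=\big[\cos(2\pi j/3)\ \ \sin(2\pi j/3)\big]^T,\qquad b_j:=\tfrac23Jc_j .
\]
For a unit vector $s$ at angle $\vartheta$, the sum in \eqref{eq:cond} equals $\frac13\sum_j|\sin(2\vartheta-4\pi j/3)|$. The three sines add up to zero, so the sum of their moduli is twice the largest modulus. Hence \eqref{eq:cond} holds with $\alpha=1/3$.

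Let $S=I_2$, and let $\Lambda_j$ be the reflection that exchanges $c_j$ and $Jc_j$. Then
\[
\sum_jb_jc_j^T\Lambda_j=\tfrac23\sum_j(Jc_j)(Jc_j)^T=I_2,
\]
which is \eqref{eq:fix}.

Here $K=48000$. Let $\ell$ be the largest multiple of $4$ with $6\ell\le m$. For $m\ge3\cdot10^6$ we have
\[
\ell\ge\frac m6-4\ge8K,\qquad\frac{\ell^2}{2K}\ge\frac{m^2}{4\cdot10^6}.
\]
Apply Proposition~\ref{pr:plant}(i) and (ii), and append $m-6\ell$ idle channels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We encode a sign problem in the vectors $b_j,c_j$ with an inverse-polynomial gap, in the manner of the classical reductions for interval matrices \cite{PR,Nem}. The rings then amplify the gap.

One-in-three satisfiability without negated literals is NP-complete \cite[Problem LO4]{GJ}. Introduce a sign $\theta_i$ for each variable and an extra sign $\theta_0$, and read $\theta_i=\theta_0$ as ``true''. A clause $\{i,j,k\}$ becomes the equation $\theta_0+\theta_i+\theta_j+\theta_k=0$. So it is NP-hard to decide, for a nonzero $0$--$1$ matrix $E$ with $L$ columns, whether $E\theta=0$ has a solution $\theta\in\{1,-1\}^L$. By adding zero columns, we may assume that $L$ is a perfect square.

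Let $\nu$ be the number of ones in $E$, and put $Q:=I_L-E^TE/\nu$. Then $0\preceq Q\preceq I_L$. Take $d=L+1$ and write $s=(s_1,s')$. For $i=1,\dots,L$, form the two pairs
\[
(b,c)=\Big(\big(0,\,Qe_i/\sqrt L\big),\ (1,0)\Big),\qquad(b,c)=\Big(\big(1/\sqrt L,\,0\big),\ (0,e_i)\Big).
\]
Replace each pair $(b,c)$ by the two pairs $(b/2,c)$ and $(-b/2,c)$. This gives $q=4L$ pairs with $\sum_jb_jc_j^T=0$. With $K$ as in \eqref{eq:par}, set
\[
\alpha:=\frac1{4L\nu},\qquad\ell:=(8q^2K)^{\lceil1/\varepsilon\rceil}.
\]
Then $m=2q\ell$ satisfies $m^\varepsilon\ge8q^2K$, so $\kappa=m^2/(8q^2K)\ge m^{2-\varepsilon}$.

The plant is admissible, by $\|D\|\le2/3$ and Proposition~\ref{pr:plant}(iii). For fixed $\varepsilon$, the length $\ell$ is polynomial in the size of $E$. The numbers $\omega_k$ need $O(\log\ell)$ bits, and the powers $R^j$ need $O(q)$ bits. The number $\beta$ and the matrices $A,B,C,D$ follow by rational linear algebra. So the plant is computed in polynomial time.

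Suppose that $E\theta=0$ for a sign vector $\theta$, so that $Q\theta=\theta$. Take $r=1$ and $S=(1,\theta/\sqrt L)$. For the pairs coming from index $i$, take $\Lambda=\theta_i$ on $(b/2,c)$ and $\Lambda=-\theta_i$ on $(-b/2,c)$. The right side of \eqref{eq:fix} is $(\theta^T\theta/L,\ Q\theta/\sqrt L)=S$. By Proposition~\ref{pr:plant}(ii), case (i) holds.

Suppose that there is no such sign vector. Then every sign vector $\theta$ has $\|E\theta\|\ge1$, so $\|Q\theta\|^2\le\theta^TQ\theta\le L-1/\nu$. Using $\|Qs'\|_1=\max_\theta\theta^TQs'$, we obtain
\[
\sum_j|b_j^Ts|\,|c_j^Ts|=\frac{|s_1|}{\sqrt L}\big(\|Qs'\|_1+\|s'\|_1\big)
\le|s_1|\,\|s'\|\Big(1+\sqrt{1-\tfrac1{L\nu}}\Big)\le(1-\alpha)\|s\|^2 .
\]
By Proposition~\ref{pr:plant}(i), case (ii) holds.
\end{proof}

\section{Conclusions}

For admissible plants with $m$ copies of a slope-restricted nonlinearity, we replaced the rank-one condition of \cite{G1} by the linear condition of stationarity and determined the resulting loss. There is none for $m\le2$. In the worst case the slope interval must be widened by a factor $\Theta(m^2)$, and this order is already reached at rank two. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test achieves a smaller exponent. The constants in the two bounds are far apart, and the exact value of $\kappa_m$ remains open for every $m\ge3$.

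\end{document}
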